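# The Approximation Threshold for Reliable Paths with Many Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the most reliable path problem of Chang and Amir, in which the edges of an acyclic network fail independently given a hidden variable. Their algorithm finds a path of reliability $OPT^{1+\epsilon}$ in time exponential in the number of hidden states. We ask what kind of dependence on the hidden state allows this exponential to be removed. We assume that the survival probabilities are positive and that their negative logarithms, as functions of the state, lie in a fixed convex cone. For every cone the answer is governed by one number $\kappa\in[1,\infty]$, which we call its spread. If $\kappa$ is finite, then for each fixed $\epsilon>0$ reliability $OPT^{\kappa+\epsilon}$ is attainable in polynomial time and $OPT^{1+\epsilon}$ in quasi-polynomial time. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm guarantees $OPT^{\alpha}$ with $\alpha<\kappa$. Under the same hypothesis, minimizing the failure probability has a polynomial-time approximation scheme exactly when $\kappa<\infty$, and an efficient one exactly when $\kappa=1$.

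## 1 INTRODUCTION

In this paper we determine how well a most reliable path can be approximated when edge failures are correlated through a hidden variable with many states. The problem was introduced in [Chang and Amir, 2007]. That paper shows that it is NP-hard, and finds a path of reliability $OPT^{1+\epsilon}$ in time exponential in the number $d$ of states. Its hardness proof uses edges that react to each state in an arbitrary way. A hidden variable such as temperature or load may have thousands of states, but links do not react to it arbitrarily. It is therefore natural to fix the kind of reaction that is allowed and to let $d$ grow.

We describe a link by its *cost curve*, the negative logarithm of its survival probability as a function of the state. We assume that survival probabilities are positive, and that the allowed curves are closed under addition and scaling. The *spread* $\kappa$ of such a family is the supremum of the ratios within which its curves can take arbitrary values on arbitrarily many states. Our main result is that, under ETH, the infimum of the exponents $\alpha$ for which $OPT^\alpha$ can be guaranteed in polynomial time is exactly $\kappa$. When $\kappa$ is finite, quasi-polynomial time brings the exponent down to $1+\epsilon$. We also classify the problem of minimizing the failure probability.

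For example, suppose that there is a fixed number of real-valued hidden variables with an arbitrary joint distribution. If each link depends monotonically on one of them, the threshold is $1$. If a link may depend monotonically on two of them, no constant exponent is possible. If the cost of a link is proportional to the distance from the true state to the link's ideal state, in an arbitrary metric, the threshold is exactly $3$.

Earlier approximation schemes bound the number of states, as in [Chang and Amir, 2007] and in the work on finitely ambiguous automata [Fijalkow et al., 2017], or bound the rank of the objective [Goyal and Ravi, 2013, Mittal and Schulz, 2013]. All the families just mentioned have unbounded rank. Inapproximability is known for unrestricted shared risks [Coudert et al., 2007] and mixtures of product distributions [Conaty et al., 2017]. Closest in spirit are the results on approximate equilibria, where sampling gives a quasi-polynomial algorithm [Lipton et al., 2003] and bounded VC dimension gives a polynomial one [Alon et al., 2014]. We borrow Maurey's sampling argument, as used in [Barman, 2015], and the blocks of square-root size from [Aaronson et al., 2014]. The spread is a multiplicative version of the critical scale of the fat-shattering dimension, whose statistical role is determined in [Aiyer et al., 2026, Alon et al., 2026]. We know of no earlier work that identifies this scale with the computational threshold of a reliability problem.

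## 2 DEFINITIONS

Let $G$ be a directed acyclic graph with $m$ edges, a source $s$, and a sink $t$ reachable from $s$. Parallel edges are allowed. A hidden variable $X$ takes values in a set $\mathcal V$ of $d$ states, each of positive probability. Given $X=x$, the edges survive independently, edge $e$ with probability $r_e(x)\in(0,1]$. All these probabilities are rational and are listed explicitly. We write $N$ for the length of the input.

The cost curve of an edge is $c_e=-\ln r_e$, and that of an $s$–$t$ path is $c_\pi=\sum_{e\in\pi}c_e$. The reliability and failure probability of $\pi$ are

$$R(\pi)=\mathbb E\,e^{-c_\pi(X)},\qquad F(\pi)=1-R(\pi).$$

Let $OPT=\max_\pi R(\pi)$. An algorithm has *exponent* $\alpha$ if it always returns a path with $R(\pi)\ge OPT^\alpha$.

A *family* is a nonempty set $\mathcal C$ of functions from some set $\Omega$ to $[0,\infty)$ that is closed under nonnegative linear combinations. Addition corresponds to joining links in series, and scaling to changing the length of a link. An instance is a *$\mathcal C$-instance* if its states can be identified with points of $\Omega$ so that every $c_e$ is the restriction of a member of $\mathcal C$. This is a promise, and the identification is not part of the input. The family is fixed throughout, and algorithms and constants may depend on it.

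For $\alpha>1$, a finite set $S\subseteq\Omega$ is *$\alpha$-free* if every function $S\to[1,\alpha]$ is the restriction of a member of $\mathcal C$. The *spread* of $\mathcal C$ is

$$\kappa=\sup\{\alpha>1:\text{ there are arbitrarily large }\alpha\text{-free sets}\},$$

with $\kappa=1$ if there is no such $\alpha$. We will use two elementary facts.

**Lemma 2.1.** *An instance is a $\mathcal C$-instance if all its costs are positive and $\max c_e/\min c_e<\kappa$ for every edge $e$.*

*Proof.* Choose $\alpha\in(1,\kappa)$ that is at least each of these ratios. Identify the states with an $\alpha$-free set of size $d$, and use closure under scaling. □

**Lemma 2.2.** *Let $\alpha>1$ and $x_1,\dots,x_n\in\Omega$. Suppose that for every $J\subseteq\{1,\dots,n\}$ some $c_J\in\mathcal C$ satisfies $c_J(x_i)\ge\alpha$ for $i\in J$ and $c_J(x_i)\le1$ for $i\notin J$. Then the $x_i$ are distinct and form an $\alpha$-free set.*

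*Proof.* Distinctness is immediate. Regard the $c_J$ as vectors in $\mathbb R^n$. If some $y\in[1,\alpha]^n$ were outside their convex hull, there would be a vector $a$ with $\langle a,c_J-y\rangle<0$ for all $J$. This fails for $J=\{i:a_i\ge0\}$. □

## 3 RESULTS

We first show that large free sets make the problem hard. We then show that, in their absence, a few states control all the others.

### 3.1 HARDNESS

ETH implies that 3-SAT with $n$ variables and $O(n)$ clauses cannot be solved in time $2^{o(n)}$ [Impagliazzo et al., 2001]. Our reductions pass through the following problem.

> Label cover:
>
> **Input:** A biregular bipartite graph with sides $Y,Z$ and $M$ edges, called constraints; alphabets $\Sigma,\Gamma$; and a map $f_{yz}:\Sigma\to\Gamma$ for each constraint $yz$.
>
> **Value:** The largest fraction of constraints satisfying $f_{yz}(\sigma(y))=\sigma(z)$, over all labelings $\sigma$ of $Y$ by $\Sigma$ and of $Z$ by $\Gamma$.

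For every fixed $\nu\in(0,1)$, such a formula can be reduced in polynomial time to label cover with $M=n^{1+o(1)}$ and alphabets of constant size. The value is $1$ if the formula is satisfiable and at most $\nu$ otherwise [Moshkovitz and Raz, 2010]. The biregular form is stated as Theorem 10 in [Manurangsi and Rubinstein, 2017].

Put $k_0=\lfloor\sqrt M\rfloor$. If one side has fewer than $k_0$ vertices, we can find the value in time $2^{O(\sqrt M)}$ by enumerating the labelings of that side. We may thus assume that each side is split into $k_0$ nonempty blocks whose sizes differ by at most one. Each block meets between a $1/(2k_0)$ and a $2/k_0$ fraction of the constraints.

The *chain* on a list of $k$ blocks is the network with vertices $s=0,1,\dots,k=t$ that has one edge from $i-1$ to $i$ for each labeling of block $i$. Its paths correspond to labelings of all the listed blocks.

**Theorem 3.1.** *Assume ETH, and let $1\le\alpha<\kappa$ and $0<\xi<1$. No algorithm has exponent $\alpha$ on $\mathcal C$-instances and runs in time $N^{O((\log N)^{1-\xi})}$.*

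*Proof.* Choose positive integers $h,h'$ with $\alpha<h'/h<\kappa$, and a rational $\delta>0$ with

$$\alpha(h+2\delta)<(1-\delta)h'.\tag{1}$$

Put $D=(h'+1)/\delta$, and take the label cover instance above with $\nu<\delta^2/(16D)$. The network is the chain on the $k=k_0$ blocks of $Y$.

Call the elements of $Z\times\Gamma$ *colors*. An edge with labeling $\sigma$ *uses* the color $(z,f_{yz}(\sigma(y)))$ for each constraint $yz$ meeting its block. Let $\theta=1/|\Gamma|\le1/2$. The hidden state is a sequence of $\tau=\lceil\delta k/\theta\rceil$ independent uniform colors. An edge is *hit* if it uses a color in this sequence. It survives with probability $2^{-h'}$ if it is hit, and $2^{-h}$ otherwise. By Lemma 2.1 this is a $\mathcal C$-instance.

Suppose that the value is $1$. A satisfying labeling gives a path that uses one color for each $z$, hence a $\theta$ fraction of all colors. None of its edges is hit with probability $(1-\theta)^\tau\ge4^{-\theta\tau}\ge2^{-2\delta k-1}$. Therefore

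$$OPT\ge2^{-(h+2\delta)k-1}.$$

Suppose that the value is at most $\nu$, and fix a path. By Lemma 3.2 below, every set of at least $\delta k$ of its edges uses more than a $D\theta$ fraction of the colors. The probability that no edge in a given such set is hit is at most $e^{-D\theta\tau}\le2^{-(h'+1)k}$. There are at most $2^k$ sets. So, except with probability $2^{-h'k}$, more than $(1-\delta)k$ edges are hit. Therefore

$$OPT\le2^{-h'k}+2^{-(1-\delta)h'k}\le2^{1-(1-\delta)h'k}.$$

By (1), an algorithm with exponent $\alpha$ distinguishes the two cases once $k$ is large. The instance can be written in time $2^{O(\sqrt M\log M)}$, so $\log N\le n^{1/2+o(1)}$. The stated running time is then $2^{o(n)}$. □

It remains to justify the count of colors.

**Lemma 3.2.** *If at least $\delta k$ edges of a path together use at most $D|Z|$ colors, then the value is at least $\delta^2/(16D)$.*

*Proof.* These edges label a subset of $Y$ that meets at least a $\delta/2$ fraction of the constraints. At most a $\delta/4$ fraction of the vertices $z$ appear in more than $4D/\delta$ used colors. By regularity, at least a $\delta/4$ fraction of the constraints join a labeled vertex to one of the remaining vertices of $Z$. Label each $z$ with a uniformly random one of its used colors, if it has any. Each of these constraints is then satisfied with probability at least $\delta/(4D)$. □

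The reliabilities in this reduction are very small. For the failure probability we need a different construction.

**Theorem 3.3.** *Assume ETH and $\kappa>1$. The minimum failure probability of $\mathcal C$-instances cannot be approximated within $1+\epsilon$ in time $f(\epsilon)N^{O(1)}$ for any function $f$, or in time $N^{O(1/\epsilon^{1-\xi})}$ for any $0<\xi<1$.*

*Proof.* Consider a label cover instance whose value is either $1$ or at most $1-2\eta$. Suppose that its vertices are split into $k\ge2$ blocks, each lying within one side and meeting at most a $\Delta/k$ fraction of the constraints. The network is the chain on all these blocks.

Identify $\Gamma$ with a subset of a binary vector space of size less than $2|\Gamma|$. A *test* consists of a constraint $yz$ and a vector $\omega$ in this space. The block of $y$ answers with the bit $\langle\omega,f_{yz}(\sigma(y))\rangle$, and the block of $z$ with $\langle\omega,\sigma(z)\rangle$. The test is passed if the answers agree. Either some path passes all tests, or every path fails at least an $\eta$ fraction.

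The hidden state is a sequence of $\tau=\lceil\eta k/(4\Delta)\rceil$ tests, each with an independent uniform bit. Each test is chosen uniformly among those that involve no block of an earlier test. This excludes at most a $2(\tau-1)\Delta/k\le\eta/2$ fraction of the tests. In the second case, therefore, every path fails at least $\eta\tau/2$ chosen tests in expectation.

Fix an integer $h\ge2$ with $(h+1)/(h-1)<\kappa$, and put $\lambda=1-1/k$. An edge whose block is not tested survives with probability $\lambda^h$. Otherwise it survives with probability $\lambda^{h-1}$ if its answer equals the bit attached to the test, and $\lambda^{h+1}$ if not. By Lemma 2.1 this is a $\mathcal C$-instance. Averaging over the bits gives

$$R(\pi)=\lambda^{hk}\,\mathbb E\,A^{\#\text{passed tests}},\qquad A=\frac{\lambda^2+\lambda^{-2}}2\ge1+\frac2{k^2}.$$

In the first case $OPT=\lambda^{hk}A^\tau$. Since $A^\tau-A^{\tau-i}\ge i(A-1)$ for $0\le i\le\tau$, and $\lambda^k\ge1/4$, in the second case $OPT$ is smaller by at least $4^{-h}\eta\tau/k^2$. Let $\epsilon$ be half of this quantity. As $F\le1$, a $(1+\epsilon)$-approximation distinguishes the cases.

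For the second claim, use the Moshkovitz–Raz instance with $\nu=1/2$, $\eta=1/4$, $k=2k_0$ and $\Delta=4$. Then $1/\epsilon=O(\sqrt M)$ and $\log N=O(\sqrt M\log M)$, so the stated running time is $2^{o(n)}$.

For the first claim, start from $j$-Clique in a graph with $n$ vertices. Let $Z=\{1,\dots,j\}$ be labeled by vertices, and let the two-element subsets of $Z$ be labeled by ordered pairs of adjacent vertices. The $j(j-1)$ constraints require consistency. Use singleton blocks, $\Delta=k$ and $2\eta=1/(j(j-1))$. Then $\tau=1$, and $\epsilon$ depends only on $j$. We would solve $j$-Clique for every fixed $j$ in time $O(n^a)$ with $a$ independent of $j$, which contradicts ETH [Chen et al., 2006]. □

A family of infinite spread imposes essentially no restriction, and the usual hardness of shared risks applies.

**Proposition 3.4.** *If $\kappa=\infty$, then on $\mathcal C$-instances it is NP-hard to achieve any constant exponent, or any constant factor for the failure probability.*

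*Proof.* Hitting set is NP-hard to approximate within any constant [Raz and Safra, 1997]. Given $k$ nonempty subsets of a universe of size $u$, place $k$ bundles of parallel edges in series, with one edge for each element of the corresponding subset. Take $d=2u$ equally likely states, half of which are the elements. Let $\rho=1/(2dk)$. An edge for element $x$ survives with probability $\rho$ in state $x$, and $1-\rho$ in all other states. Lemma 2.1 applies.

A path that uses $j$ distinct elements has $|F-j/d|\le k\rho=1/(2d)$. In particular $F\le3/4$, so both $F$ and $-\ln R$ are $\Theta(j/d)$. □

### 3.2 CONTROLLING A CURVE FROM A FEW STATES

The first lemma is the counterpart of Theorem 3.1, and it must lose nothing in $\alpha$. Its proof is the double-sampling argument for $\epsilon$-nets [Haussler and Welzl, 1987]. We use the Sauer–Shelah lemma: any collection of more than $\sum_{i\le v}\binom Ki$ binary strings of length $K$ realizes all patterns on some $v+1$ coordinates.

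**Lemma 3.5.** *For every $\alpha>\kappa$ there is a constant $K$ with the following property. For every distribution $q$ on a finite set $S\subseteq\Omega$, there is a nonempty $T\subseteq S$ with $|T|\le K$ such that every $c\in\mathcal C$ with $c\le1$ on $T$ satisfies $q(c<\alpha)\ge1/16$.*

*Proof.* Let $v$ bound the size of $\alpha$-free sets, and choose $K$ with $2^{K/4-1}>\sum_{i\le v}\binom Ki$. Suppose that the conclusion fails. To each $K$-tuple from $S$ assign a witness $c\in\mathcal C$ that is at most $1$ on the tuple and has $q(c<\alpha)<1/16$.

Draw $x_i^0,x_i^1$ independently from $q$ for $i=1,\dots,K$. For $\sigma\in\{0,1\}^K$, let $c_\sigma$ be the witness for $(x_i^{\sigma_i})_i$, and put

$$I_\sigma=\{i:c_\sigma(x_i^{1-\sigma_i})<\alpha\}.$$

The points $x_i^{1-\sigma_i}$ are independent of $c_\sigma$, so $\mathbb E|I_\sigma|\le K/16$. By Markov's inequality we can fix the sample so that $|I_\sigma|\le K/8$ for at least half of the strings $\sigma$.

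By the entropy bound there are at most $2^{5K/8}$ index sets of size at most $K/8$. Hence at least $2^{3K/8-1}$ strings share one such set $I$. Their restrictions to the complement of $I$ take at least $2^{K/4-1}$ values, and so realize all patterns on some $v+1$ indices outside $I$.

For these strings and indices, $\sigma_i=0$ gives $c_\sigma(x_i^0)\le1$, and $\sigma_i=1$ gives $c_\sigma(x_i^0)\ge\alpha$. Lemma 2.2 yields an $\alpha$-free set of size $v+1$, a contradiction. □

At the price of a larger factor we can control every state.

**Lemma 3.6.** *If $\kappa<\infty$, there is an integer $b$ such that every finite nonempty $S\subseteq\Omega$ has a nonempty subset $T$ with $|T|\le b$ and*

$$\max_S c\le b\max_T c\qquad\text{for all }c\in\mathcal C.$$

*Proof.* Fix an integer $\alpha>\kappa$ and an integer $n$ larger than the size of every $\alpha$-free set. Put $B=\alpha n^2$ and $b=4B^2$. We first show that every finite nonempty $S$ carries a distribution $\mu$ with

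$$\max_S c\le B\,\mathbb E_\mu c\qquad\text{for all }c\in\mathcal C.\tag{2}$$

Consider the curves with $\max_Sc=1$. If there are none, (2) is trivial. Suppose that some convex combination of them is at most $1/B$ throughout $S$. Draw $c_1,\dots,c_n$ independently according to its coefficients, and let $x_i\in S$ be a maximizer of $c_i$. By independence, $\mathbb E\sum_{i\ne j}c_j(x_i)\le n^2/B=1/\alpha$. Fix an outcome in which this sum is at most $1/\alpha$. The curves $\alpha\sum_{j\in J}c_j$ satisfy the hypothesis of Lemma 2.2, contrary to the choice of $n$.

The convex hull of these curves on $S$ is therefore disjoint from $(-\infty,1/B]^S$. A separating hyperplane has a nonnegative normal vector, and normalizing it gives (2).

Say that a set $T$ *covers* $x$ if $c(x)\le2B\max_Tc$ for all $c\in\mathcal C$. In any list of $b+1$ points, all but at most $2B$ entries are covered by the other entries. To see this, apply (2) to the set of entries. A repeated entry is covered. An unrepeated entry $x$ of weight at most $1/(2B)$ satisfies

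$$c(x)\le c(x)/2+B\max_{\text{other entries}}c,$$

so it is covered too. Fewer than $2B$ points have larger weight.

Now draw the list independently from the distribution $\mu$ of $S$. By symmetry, the last entry fails to be covered by the first $b$ entries with probability at most $2B/(b+1)\le1/(2B)$. Thus some nonempty $T\subseteq S$ with $|T|\le b$ leaves $\mu$-mass at most $1/(2B)$ uncovered. By (2),

$$\max_Sc\le B\Big(2B\max_Tc+\frac1{2B}\max_Sc\Big).$$

Rearranging proves the lemma. □

With logarithmically many states, the factor can be brought close to $1$ on average.

**Lemma 3.7.** *Let $\kappa<\infty$ and $\alpha>1$. In a $\mathcal C$-instance, let $q$ be a distribution on $S\subseteq\mathcal V$. There is a nonempty $T\subseteq S$ of size $O_\alpha(\log 2m)$ such that every nonnegative combination $c$ of the edge curves with $c\le1$ on $T$ satisfies $\mathbb E_qc\le\alpha$.*

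*Proof.* Take $T'\subseteq S$ from Lemma 3.6. Put $\gamma=(\alpha-1)/b^2$, and draw $x_1,\dots,x_n$ independently from $q$, where $n=\lceil\gamma^{-2}\ln2m\rceil$. By Hoeffding's inequality and a union bound, some outcome satisfies, for every edge $e$,

$$\mathbb E_qc_e\le\frac1n\sum_ic_e(x_i)+\gamma\max_Sc_e\le\frac1n\sum_ic_e(x_i)+\gamma b\sum_{y\in T'}c_e(y).$$

The two outer expressions are linear in $c_e$, so the inequality between them passes to nonnegative combinations. Taking $T=T'\cup\{x_1,\dots,x_n\}$ gives $\mathbb E_qc\le1+\gamma b^2=\alpha$. □

## 4 ALGORITHMS

In Sections 4.1 and 4.2 we assume that $\kappa<\infty$, and take $b$ from Lemma 3.6. We first minimize the failure probability by guessing a few edges. We then handle small reliabilities by guessing a few states. Let $\pi^*$ be an optimal path, with curve $c^*$ and failure probability $F^*$.

We describe the algorithms in exact arithmetic. Costs can be computed to inverse-polynomial relative error in polynomial time. This changes each shortest-path value, linear-program value and covering radius below by a factor arbitrarily close to $1$, which is absorbed in $\epsilon$. The comparisons in (3) amount to comparing products of rationals, and are made exactly.

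### 4.1 MINIMIZING THE FAILURE PROBABILITY

For $T\subseteq\mathcal V$, define

$$w_e(T)=\sum_{y\in T}c_e(y),\qquad\langle T\rangle=\{x\in\mathcal V:c_e(x)\le b\,w_e(T)\text{ for all }e\}.\tag{3}$$

For every $u>0$ there is a set $T$ with $|T|\le b$ such that

$$\sum_{e\in\pi^*}w_e(T)\le bu,\qquad\{c^*\le u\}\subseteq\langle T\rangle\subseteq\{c^*\le b^2u\}.\tag{4}$$

Indeed, apply Lemma 3.6 to $\{c^*\le u\}$, or take $T=\emptyset$ if that set is empty. The last inclusion follows by summing the inequalities in (3) along $\pi^*$. We can thus guess the level sets of the unknown curve $c^*$ up to a constant factor.

For $0<\epsilon\le1/2$, put

$$H=b^2\ln(1/\epsilon),\qquad k=\lceil H(1+H)/\epsilon\rceil,\qquad\gamma=\epsilon/(2bH).$$

The algorithm performs the following steps for every pair $T_0,T_1\subseteq\mathcal V$ of sets of size at most $b$, and returns the best path found.

1. Set $P=\langle T_0\rangle$ and $U=\langle T_1\rangle\setminus P$.
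2. For each edge, define $g_e:U\to[0,1]$ by $g_e=c_e/(b\,w_e(T_1))$, with $0/0=0$.
3. Greedily choose a maximal $\gamma$-separated subset $\mathcal G$ of $\{g_e\}\cup\{0\}$, in the $L_2$ norm of the prior conditioned on $U$. If $U$ is empty, $\mathcal G$ has one element.
4. For each $k$-tuple from $\mathcal G$, let $\hat c$ be $H$ times its average. Set $a=1$ on $P$, $a=e^{-\hat c}$ on $U$, and $a=0$ elsewhere. Find a shortest path for the lengths $\mathbb E[a(X)c_e(X)]$.

**Theorem 4.1.** *If $\kappa<\infty$, a path with $F(\pi)\le(1+\epsilon)F^*$ can be found in any $\mathcal C$-instance in time $N^{O(\epsilon^{-1}\log^2(1/\epsilon))}$, for $0<\epsilon\le 1/2$. If $\kappa=1$, the time is $f(\epsilon)N^{O(1)}$ for some function $f$.*

*Proof.* We prove the factor $1+4\epsilon$, which suffices after rescaling $\epsilon$. Let $\phi(u)=1-e^{-u}$, so that $F(\pi)=\mathbb E\phi(c_\pi)$. On $[0,\infty)$ this function is concave, with $|\phi''|\le1$ and $u\le(1+u)\phi(u)$.

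For each state, choose a line that lies above $\phi$: the line $u$ on $P$, the tangent at $\hat c(x)$ on $U$, and the constant $1$ elsewhere. Its slope is $a(x)$. Step 4 minimizes the expected value of these lines at $c_\pi$. The failure probability of its output is therefore at most their expected value at $c^*$. It remains to bound the excess of this value over $F^*$ for one good guess.

Take $T_0$ and $T_1$ from (4), with $u=\epsilon/b^2$ and $u=\ln(1/\epsilon)$ respectively. On $P$ we have $c^*\le\epsilon$, so $c^*\le(1+\epsilon)\phi(c^*)$. Outside $P\cup U$ we have $\phi(c^*)\ge1-\epsilon$, so $1\le(1+2\epsilon)\phi(c^*)$. The total excess outside $U$ is at most $2\epsilon F^*$.

On $U$ the excess is at most $(\hat c-c^*)^2/2$, and $\epsilon/b^2<c^*\le H$. In particular,

$$\Pr[U]\le F^*/\phi(\epsilon/b^2)\le2b^2F^*/\epsilon.\tag{5}$$

Put $\lambda_e=b\,w_e(T_1)/H$. By (4), $\sum_{e\in\pi^*}\lambda_e\le1$, and $c^*=H\sum_{e\in\pi^*}\lambda_eg_e$ on $U$. Draw $k$ independent functions, choosing $g_e$ with probability $\lambda_e$ for $e\in\pi^*$, and $0$ with the remaining probability. Let $\tilde c$ be $H$ times their average. At each state of $U$, its mean is $c^*$ and its variance is at most

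$$Hc^*/k\le H(1+H)\phi(c^*)/k\le\epsilon\,\phi(c^*).$$

Some outcome thus has $\mathbb E[\mathbf 1_U(\tilde c-c^*)^2]\le\epsilon F^*$. Replace each sampled function by a nearest element of $\mathcal G$. This gives a guess $\hat c$ for which, by (5),

$$\mathbb E[\mathbf 1_U(\hat c-\tilde c)^2]\le\Pr[U]H^2\gamma^2\le\epsilon F^*/2.$$

The excess on $U$ is at most the sum of these two bounds. The factor $1+4\epsilon$ follows.

There are at most $(d+1)^{2b}$ pairs $T_0,T_1$, each requiring $|\mathcal G|^k$ shortest-path computations. Since $|\mathcal G|\le m+1$, the first time bound holds.

For the second, say that a class *$\theta$-shatters* a set if there are levels $h(x)$ such that, for every subset, some function in the class is at least $h+\theta$ on that subset and at most $h$ on the rest. By [Mendelson and Vershynin, 2003], there are absolute constants $a_1,a_2>0$ with the following property. If a class of $[0,1]$-valued functions $a_1\gamma$-shatters no set of more than $v$ points, then its $\gamma$-separated subsets in $L_2$ of any probability measure have size at most $(2/\gamma)^{a_2v}$.

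Suppose that $\{g_e\}\cup\{0\}$ $\theta$-shatters $n$ points. Round each level up to a positive multiple of $\theta/2$. At least $\theta n/2$ points receive the same value $u\le1$. After dividing by $u$, Lemma 2.2 shows that these points are $(1+\theta/2)$-free. If $\kappa=1$, this bounds $n$ in terms of $\theta$. Hence $|\mathcal G|$ is bounded in terms of $\epsilon$. □

### 4.2 REACHING THE THRESHOLD

#### 4.2.1 A Special Case

When $OPT$ is bounded away from zero, the preceding algorithm already suffices.

**Proposition 4.2.** *Let $\kappa<\infty$, and fix $L_0\ge1$ and $0<\epsilon<1$. Exponent $1+\epsilon$ is attainable in polynomial time on $\mathcal C$-instances with $OPT\ge e^{-L_0}$.*

*Proof.* Use Theorem 4.1 with accuracy $\epsilon e^{-L_0}$. The resulting path satisfies

$$R(\pi)\ge OPT-\epsilon e^{-L_0}(1-OPT)\ge OPT\,\big(1-\epsilon(1-OPT)\big)\ge OPT^{1+\epsilon}.$$

The last step uses the concavity of $u^\epsilon$. □

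#### 4.2.2 The General Case

For a unit $s$–$t$ flow $z$, write $c_z=\sum_ez_ec_e$. This is again the restriction of a member of $\mathcal C$. Given a parameter $K$, the second algorithm is as follows.

1. For every nonempty $T\subseteq\mathcal V$ with $|T|\le K$, use linear programming to find a unit flow $z$ minimizing $\max_Tc_z$.
2. Decompose each such flow into a convex combination of at most $m$ paths.
3. Return the most reliable path encountered.

By convexity, some path in the decomposition of $z$ has reliability at least $\mathbb Ee^{-c_z(X)}$. This is the rounding argument of Theorem 4.2 in [Chang and Amir, 2007].

**Proposition 4.3.** *Let $\kappa<\infty$ and $OPT=e^{-L}$. On $\mathcal C$-instances this algorithm returns a path with*

$$R(\pi)\ge\frac1{16}\Big(\frac{OPT}{2L+2}\Big)^{\alpha}$$

*in each of the following cases: (i) $\alpha>\kappa$ and $K$ is the constant of Lemma 3.5; (ii) $\alpha>1$ and $K=O_\alpha(\log2m)$ is the bound of Lemma 3.7.*

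*Proof.* We have

$$OPT=\int_0^\infty e^{-u}\Pr[c^*\le u]\,du.$$

The range $u>L+1$ contributes at most $OPT/e$. Hence there is $\ell\in(0,L+1]$ for which the set $S=\{c^*\le\ell\}$ satisfies $e^{-\ell}\Pr[S]\ge OPT/(2L+2)$.

Let $q$ be the prior conditioned on $S$, and take $T\subseteq S$ from the relevant lemma. The path $\pi^*$ is a feasible flow, so the flow found for $T$ has $c_z\le\ell$ on $T$. Apply the lemma to $c_z/\ell$.

In case (i), $q(c_z<\alpha\ell)\ge1/16$. In case (ii), $\mathbb E_qc_z\le\alpha\ell$, and Jensen's inequality gives $\mathbb E_qe^{-c_z}\ge e^{-\alpha\ell}$. In both cases

$$\mathbb Ee^{-c_z}\ge\tfrac1{16}\Pr[S]\,e^{-\alpha\ell}\ge\tfrac1{16}\big(\Pr[S]\,e^{-\ell}\big)^\alpha.\qquad\square$$

To combine the algorithms, fix $0<\epsilon<1$. Take $\alpha=\kappa+\epsilon/2$ in case (i), or $\alpha=1+\epsilon/2$ in case (ii). Choose $L_0\ge1$ so that $16(2L+2)^\alpha\le e^{\epsilon L/2}$ for all $L\ge L_0$. Run both algorithms and keep the better path.

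If $L\le L_0$, Proposition 4.2 gives exponent $1+\epsilon$. If $L\ge L_0$, Proposition 4.3 gives exponent $\alpha+\epsilon/2$. The second algorithm takes time $(d+1)^KN^{O(1)}$. Together with Theorem 3.1, this proves the main result.

**Theorem 4.4.** *Let $\mathcal C$ be a family of spread $\kappa$, and fix $\epsilon>0$ and $0<\xi<1$. The following hold for $\mathcal C$-instances with any number of hidden states.*

1. *If $\kappa<\infty$, a path of reliability at least $OPT^{\kappa+\epsilon}$ can be found in polynomial time.*
2. *If $\kappa<\infty$, a path of reliability at least $OPT^{1+\epsilon}$ can be found in time $N^{O(\log N)}$.*
3. *Under ETH, no fixed exponent $\alpha$ with $1\le\alpha<\kappa$ is attainable in time $N^{O((\log N)^{1-\xi})}$.*

### 4.3 MULTIPLE HIDDEN VARIABLES AND OTHER EXAMPLES

Chang and Amir suggest exploiting several hidden variables, each of which affects its own set of edges. The first example below is a model of this kind. The variables may have any joint distribution with explicitly listed support.

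**Proposition 4.5.** *The following families have the stated spreads.*

1. *For fixed $j$, the family on $\mathbb R^j$ generated by nonnegative monotone functions of a single coordinate has $\kappa=1$.*
2. *For $\beta\ge1$, the family of all curves with $\sup c\le\beta\inf c$ on an infinite set has $\kappa=\beta$.*
3. *The family on $\ell_\infty$ generated by the distance functions $x\mapsto\|x-y\|$ has $\kappa=3$.*
4. *The family of nonnegative functions on $\mathbb R^2$ that are nondecreasing in both coordinates has $\kappa=\infty$.*

The first family includes every curve that decreases and then increases in one coordinate, as for a link with a preferred operating temperature. The third covers all finite metric spaces, since these embed isometrically in $\ell_\infty$.

*Proof.* (1) Let $S$ be $\alpha$-free with $n$ points, and give the points independent uniform signs $\sigma_x$. Choose a curve $c$ equal to $\alpha$ at the positive points and $1$ at the negative ones. Then $\mathbb E\sum_x\sigma_xc(x)=(\alpha-1)n/2$.

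The curve is a sum of $2j$ monotone functions, one for each coordinate and direction, each with values in $[0,\alpha]$ on $S$. Each contributes at most $\alpha$ times the largest absolute partial sum of the signs, taken in the corresponding order. By Doob's inequality, this maximum has expectation at most $2\sqrt n$. Hence $(\alpha-1)n/2\le4j\alpha\sqrt n$, which bounds $n$.

(2) If $\beta>1$, every finite set is $\beta$-free. No set of two or more points is $\alpha$-free for $\alpha>\beta$.

(3) Let $x_i$ be twice the $i$th unit vector, for $i\le n$. Let $y_J$ have coordinates $-1$ on $J$ and $1$ elsewhere. Then $\|x_i-y_J\|$ is $3$ for $i\in J$ and $1$ otherwise. By Lemma 2.2, $\kappa\ge3$.

Conversely, take an $\alpha$-free set of at least three points, with a farthest pair $x,x'$ and a third point $x''$. Choose $c=\sum_iw_i\|\cdot-y_i\|$ with $c(x)=c(x')=1$ and $c(x'')=\alpha$, and put $W=\sum_iw_i$. The triangle inequality gives $W\|x-x'\|\le2$, and then $\alpha\le c(x)+W\|x-x''\|\le3$.

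(4) Every nonnegative function on a finite antichain is the restriction of a nonnegative combination of indicators of upper quadrants. □

For the second family, exponent $\beta$ is obtained simply by taking a shortest path in any one state. Theorem 4.4 shows that, for $\beta>1$ and under ETH, no polynomial-time algorithm has a better exponent, although quasi-polynomial time reaches $1+\epsilon$.

## 5 CONCLUSION

For every convex cone of finite cost curves, we have shown that under ETH the polynomial-time approximation threshold of the most reliable path equals the spread of the cone. The spread also classifies the failure probability. For every family with $1<\kappa<\infty$, Theorems 3.3 and 4.1 place the time needed for a $(1+\epsilon)$-approximation at $N^{(1/\epsilon)^{1\pm o(1)}}$, again under ETH. We have not determined for which families the exponent $\kappa$ itself is attained. We have also assumed that the hidden states are listed explicitly, and it would be interesting to know whether a similar threshold exists when their distribution is given by a graphical model.
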